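# The catapult phase of deep networks far above the critical learning rate: the readout mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks can be trained at learning rates at which their linearizations diverge. Lewkowycz et al. (2020) explained this *catapult* effect in a shallow linear model, where it persists up to twice the critical rate. They conjectured that in general it persists up to a multiple fixed by the activation function. We prove a catapult theorem for deep nonlinear networks that has no such limit. The model is a wide residual tanh network of any depth, with every layer trained on the square loss and with hidden matrices capped at an arbitrarily large operator norm. On every dataset with distinct inputs, and for every batch size, training converges to zero loss at all learning rates $\eta$ below a threshold set by the last layer alone. This threshold can exceed the critical rate by any prescribed factor. In full-batch training above the critical rate, the loss first rises to the order of the width, and the minimum finally reached has curvature at most $2/\eta$. The proof is global. It rests on a decrease in the norm of the last layer, and uses no homogeneity, scale invariance or spectral gap.

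## 1 Introduction

The best understood regime of deep learning is the one in which a wide network stays close to its linearization (Jacot et al., 2018; Du et al., 2019; Lee et al., 2019). That regime ends at the learning rate $\eta_{\rm crit}=2/\lambda_0$, where $\lambda_0$ is the top eigenvalue of the neural tangent kernel (NTK) at initialization. Trainability usually does not end there.

This paper asks what keeps a deep network stable beyond that point, and how far the stability extends. We show that when the last hidden layer is bounded, the linear output layer, or *readout*, can stabilize the whole network. We begin with the earlier work.

### 1.1 Networks remain trainable above the critical learning rate

Lewkowycz et al. (2020) analyzed a linear network with one hidden layer of width $n$. For $2/\lambda_0<\eta<4/\lambda_0$ its loss grows to order $n$, its curvature drops below $2/\eta$, and training converges. They observed the same sequence in deep nonlinear networks and conjectured a maximum learning rate $c_{\rm act}/\lambda_0$, with $c_{\rm act}$ close to 4 for tanh and to 12 for ReLU. Kalra and Barkeshli (2023) measured how such thresholds vary with depth and width.

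### 1.2 Existing proofs do not reach deep networks far above the critical rate

For the square loss, catapults have been established in matrix factorization (Wang et al., 2022), quadratic models and two-layer homogeneous networks (Zhu et al., 2024; Meltzer et al., 2023), and shallow models of SGD (Gess and Heydecker, 2026). Meltzer et al. use the total weight norm as a decreasing quantity, which is close in spirit to our argument. Analyses of general smooth losses are local, and describe the dynamics near the stability threshold (Damian et al., 2023; MacDonald and Vidal, 2026).

Arbitrarily large steps are understood in two other settings. With the logistic loss, the curvature of the loss vanishes at large margins (Wu et al., 2024; Cai et al., 2024). With batch normalization, scale-invariant weights grow until their effective step is small (Arora et al., 2019; Cai et al., 2019). The latter results are the closest to ours, since they too restrict only the step size of the remaining parameters. Neither mechanism is available for a tanh network with the square loss.

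### 1.3 Our contribution: the readout sets the maximum learning rate

Let $\mu$ be the top eigenvalue of the readout's contribution to the NTK. If the last hidden layer is bounded by one, then $\mu\le1$ whatever the hidden weights are, while $\lambda_0$ can be arbitrarily large. The resulting picture is as follows.

**Lazy phase: $\eta<2/\lambda_0$.** This is the regime of the linearized theory.

**Catapult phase: $2/\lambda_0<\eta<2$.** The loss rises to order $n$, the weights converge to a global minimum, and the final curvature is at most $2/\eta$ (Theorem 1). The product $\eta\lambda_0$ can be arbitrarily large (Proposition 3).

**Unstable readout: $\eta>2/\mu$.** Minima with $\eta\mu>2$ are unstable. When the first layer has large variance, $\mu$ is nearly constant and the catapult phase extends to this boundary, on every dataset (Proposition 4).

For deep networks, convergence of the weights is proved under a ceiling on the operator norms of the hidden matrices. The ceiling can be as high as we like and does not enter the range of learning rates, but we do not prove that it is never reached. Section 3.4 states what holds without it.

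## 2 Theoretical results

Fix a training set $\{(x_\alpha,y_\alpha)\}_{\alpha=1}^m$ with distinct inputs $x_\alpha\in\mathbb R^d$. We consider networks of the form

$$f(x)=n^{-1/2}\,v^T\phi(w,x),\qquad \theta=(v,w),\tag{1}$$

with readout $v\in\mathbb R^n$ and hidden parameters $w$. Let $\Phi(w)$ be the $m\times n$ matrix with rows $\phi(w,x_\alpha)/\sqrt{mn}$, and let $\bar y=y/\sqrt m$. The residual and the loss are

$$r=\Phi(w)v-\bar y,\qquad L=\tfrac12\|r\|^2 .$$

With $J=\partial r/\partial\theta$, the NTK is $\Theta=JJ^T$ and the readout kernel is $K=\Phi\Phi^T\preceq\Theta$. Their top eigenvalues are $\lambda$ and $\mu$. At zero loss, $\lambda$ is also the top eigenvalue of the Hessian. Norms are Euclidean or operator norms unless marked otherwise.

A step of SGD on a nonempty batch $B_t$ is

$$\theta_{t+1}=\theta_t-\eta J_t^Ts_t,\qquad s_t=P_tr_t,\qquad P_t=\frac{m}{|B_t|}\operatorname{diag}(\mathbf 1_{B_t}).\tag{2}$$

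Fix an integer $N$. A batch sequence is *admissible* if any $N$ consecutive batches cover the training set. This includes full-batch descent, cyclic orders and random reshuffling.

### 2.1 Warmup: one sample and any architecture

Take one sample with label zero, and suppose the last hidden layer is normalized so that $\|\phi\|^2=n$. The readout update is $v_{t+1}=v_t-\eta n^{-1/2}f_t\phi_t$. Squaring it gives

$$\|v_{t+1}\|^2=\|v_t\|^2-\eta(2-\eta)f_t^2 .\tag{3}$$

The hidden layers do not appear in this identity. For $\eta<2$ it implies

$$\sum_{t\ge0}L_t\le\frac{\|v_0\|^2}{2\eta(2-\eta)},$$

so the loss tends to zero for every architecture and every value of $\lambda_0$. The hidden layers may drive the loss up, but each such step uses part of a finite supply of readout norm. For $\eta>2$, every global minimum is linearly unstable, because $\lambda\ge\mu=1$.

Identity (3) is the classical potential argument for the Widrow–Hoff rule on adversarial inputs (Cesa-Bianchi et al., 1996), with the moving features in the role of the adversary. It does not show that the weights converge. With general labels it also acquires a term of indefinite sign. The main work is to overcome these two difficulties.

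### 2.2 Full model

Write $\tilde x=(x,1)$. The model is a residual network with $D\ge1$ blocks:

$$h_0=U\tilde x,\qquad h_k=h_{k-1}+\tanh\big(\Psi(W_k)h_{k-1}\big),\qquad f=a^T\tanh(h_D).\tag{4}$$

The entries of $U$, $W_k$ and $a$ are independent centered Gaussians, with positive variances $\sigma_u^2$, $\sigma_w^2/n$ and $\sigma_v^2/n$. All weights are trained with step $\eta/n$, as usual in this standard parameterization. The substitution

$$v=\sqrt n\,a,\qquad w=\sqrt n\,(U,W_1,\dots,W_D),\qquad \phi=\tanh(h_D)$$

puts the model in the form (1)–(2), with learning rate $\eta$.

The map $\Psi$ is the ceiling, a smooth form of singular value clipping (Sedghi et al., 2019). Choose any $R\ge3\sigma_w$ and any smooth odd function $\psi$ with $\psi(s)=s$ on $[-R,R]$ and $\psi'$ compactly supported. Then $\Psi(W)$ applies $\psi$ to the singular values of $W$. While all $\|W_k\|<R$, as at initialization, (4) is an ordinary residual network.

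**Theorem 1.** *Fix the training set, the depth, the variances, $\psi$, $N$ and any $0<\eta<2$.*

**(a) Convergence.** *There is a constant $C$ such that the following holds with probability tending to one as $n\to\infty$. For every admissible batch sequence, $\theta_t$ converges to a point $\theta_\infty$ of zero loss, and*

$$\sum_{t\ge0}L_t\le Cn,\qquad \sup_t\|U_t-U_0\|_F\le C .$$

**(b) Flatness.** *For full-batch descent and $\eta$ outside a countable set, $\lambda(\theta_\infty)\le2/\eta$ with probability tending to one.*

**(c) Catapult.** *For full-batch descent and any $\gamma,p>0$, there are $c,C'>0$ such that the following holds for large $n$, outside an event of probability at most $p$. If $\eta\lambda_0\ge2+\gamma$, then $L_0\le C'$ and $L_t\ge cn$ for some $t\le C'\log n$.*

Above the critical rate, the area under the loss curve is therefore of order exactly $n$. The loss exceeds $\delta n$ on at most $C/\delta$ steps, and the curvature falls by a factor of at least $\eta\lambda_0/2$.

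### 2.3 The general mechanism

Part (a) follows from a deterministic statement that applies to any architecture.

**Theorem 2.** *Let $\mathcal W$ be a closed convex set of hidden parameters, and let $M\ge1$. Suppose there is a vector $v_*$ with $\|v_*\|\le\varepsilon\sqrt n$ such that, for all $w\in\mathcal W$:*

- **(H1)** *$\|P_t^{1/2}\Phi(w)\|^2\le\bar\mu$ for all $t$;*
- **(H2)** *each map $w\mapsto\phi(w,x_\alpha)$ is $C^2$, with first and second derivatives of norm at most $M$;*
- **(H3)** *$\|\Phi(w)v_*-\bar y\|\le\varepsilon$.*

*Let the batches be admissible, and let $0<\eta<2/\bar\mu$, $\|v_0\|\le M\sqrt n$ and $\kappa>0$. There are $\varepsilon_0,C>0$, depending only on $m,N,M,\kappa,\bar\mu,\eta$, such that the following holds when $\varepsilon\le\varepsilon_0$.*

*If $w_t\in\mathcal W$ and $\Theta_t\succeq\kappa I$ for $t\le T$, then $\sum_{t\le T}L_t\le Cn$. If these two conditions hold for all $t$, then $\theta_t$ converges to a point of zero loss.*

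If $\|\phi\|^2\le n$, then (H1) holds with $\bar\mu=1$, by the Frobenius bound. Small labels satisfy (H3) with $v_*=0$. For the network (4) we verify it for arbitrary labels. The smoothness constant $M$, which controls the curvature, does not restrict $\eta$.

The proofs are in the Supplement, and the idea is as follows. With $e=\Phi v_*-\bar y$, the analog of (3) is

$$\|v_{t+1}-v_*\|^2-\|v_t-v_*\|^2=-2\eta\,r_t^Ts_t+\eta^2\|\Phi_t^Ts_t\|^2+2\eta\,e_t^Ts_t .\tag{5}$$

The last term is linear in the residual, so it can outweigh the quadratic terms when the loss is small. However, $\eta s_t$ equals $\Theta_t^{-1}(r_t-r_{t+1})$ up to a quadratic error. This relation needs $\Theta_t$ to be invertible, but it does not need the step to be stable. Summing by parts turns the linear term into a quadratic one with a small coefficient, which is then absorbed. The same summation, applied to (2), shows that the weights converge.

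## 3 Additional properties of the model

### 3.1 The catapult phase can be arbitrarily wide

**Proposition 3.** *With probability tending to one, $\lambda_0\ge c\,\sigma_v^2$, where $c>0$ does not depend on $\sigma_v$. If $\sigma_w$ is small enough given the other parameters, then with probability tending to one $\lambda_0\ge c'D\sigma_v^2$, where $c'>0$ depends only on the inputs and $\sigma_u$.*

At $\eta=1$, Theorem 1 therefore gives convergence for arbitrarily large $\eta\lambda_0$, with the activation function and the data held fixed.

### 3.2 The readout threshold is sharp

Let $\mu_*$ be the top eigenvalue of the matrix

$$(K_*)_{\alpha\beta}=\frac1m\Big(1-\frac2\pi\angle(\tilde x_\alpha,\tilde x_\beta)\Big).$$

**Proposition 4.** *Fix the data, the depth and $\eta>0$ with $\eta\mu_*\ne2$. For all sufficiently large $\sigma_u$, and any $\sigma_v,\sigma_w,\psi$, full-batch descent behaves as follows.*

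1. *If $\eta<2/\mu_*$, all conclusions of Theorem 1 hold, even when $\eta\ge2$.*
2. *If $\eta>2/\mu_*$ and $\eta$ is outside a countable set, then with probability tending to one it does not converge to any point of zero loss with $\|U-U_0\|_F\le n^{1/4}$.*

This boundary stays in place when $\lambda_0$ is increased through $\sigma_v$. Part 2 excludes the convergence of Theorem 1(a); it does not assert divergence.

### 3.3 A sum rule for the readout

**Proposition 5.** *For full-batch descent in the setting of Theorem 1,*

$$\|v_0\|^2-\|v_\infty\|^2=\eta\sum_{t\ge0}r_t^T(2I-\eta K_t)r_t+o(n)\qquad\text{in probability.}$$

By Theorem 1(c), a catapult thus removes a fraction of the squared readout norm that does not vanish with the width.

### 3.4 Training without the ceiling

The ordinary residual network follows the same trajectory as (4) until some $\|W_k\|$ reaches $R$. So for every $R$, with probability tending to one, it either converges as in Theorem 1 or develops a hidden matrix of norm at least $R$. The following statements need no ceiling.

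**Proposition 6.** *Let $0<\eta<2$.*

1. *For full-batch descent on any network (1) with $\|\phi\|^2\le n$,*
$$\frac1T\sum_{t<T}L_t\le\frac{\|v_0\|^2}{\eta(2-\eta)T}+\frac{2\|\bar y\|^2}{(2-\eta)^2}.$$
2. *For full-batch descent on (4) with $\Psi(W)=W$ and $U$ held fixed, $\limsup_T T^{-1}\sum_{t<T}L_t$ tends to zero in probability as $n\to\infty$.*
3. *Let $f=n^{-1/2}v^T\sigma(U\tilde x)$, where $\sigma$ is smooth, $|\sigma|\le1$, and $\sigma(z)=\operatorname{sign}z$ for $|z|\ge1$. Train $(v,U)$ at rate $\eta$ from Gaussian entries of any positive variances. Then Theorem 1(a) and (b) hold, apart from the bound on $U_t-U_0$.*

## 4 Discussion

### 4.1 Two kernels control the two transitions

The NTK determines where lazy training ends. In the networks studied here, the readout kernel determines how far the catapult phase extends. The two are hard to tell apart in the linear model of Lewkowycz et al., where $\lambda_0=2\mu_0$ at large width and hence $4/\lambda_0=2/\mu_0$.

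Our results separate the two scales. They rule out $c_{\rm act}/\lambda_0$ as a general law for tanh networks, although that formula can remain a good approximation when $\lambda_0/\mu_0$ is moderate.

### 4.2 Other open questions

The first question is whether the ceiling can be dropped from Theorem 1. The second concerns time. The rise of the loss takes $O(\log n)$ steps, but we guarantee loss $\delta$ only within $O(n/\delta)$ steps, whereas the linear model suggests a logarithmic bound.

The width required by the proof is also very large, because we keep the kernel invertible using neurons in the tail of the Gaussian initialization. Networks without skip connections would need a different argument at that point.

# Supplementary materials

Constants $c,C$ never depend on $n$ or $t$, and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

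## A The general mechanism: proof of Theorem 2

In this section, constants depend only on $m,N,M,\kappa,\bar\mu,\eta$. Assume $\varepsilon\le1$, and put $u=v-v_*$ and $e(w)=\Phi(w)v_*-\bar y$. Then $r=\Phi u+e$ and $\|u_0\|^2\le4M^2n$. Define the convex set

$$\Omega=\{\theta:\ w\in\mathcal W,\ \|u\|^2\le(4M^2+2)n\}.$$

Every sample lies in some batch, so (H1) gives $\|\Phi\|^2\le m\bar\mu$. On $\Omega$ we have $\|v\|\le C\sqrt n$, which cancels the factor $n^{-1/2}$ in (1). Hence, by (H2),

$$\|r\|\le C\sqrt n,\qquad \|J\|\le C,\qquad J\text{ is }C\text{-Lipschitz on }\Omega .\tag{S1}$$

Moreover, $\|e\|\le\varepsilon$ and $e$ is $M\varepsilon$-Lipschitz.

### A.1 Terms linear in the residual cancel

The next lemma is a deterministic relative of the perturbed Lyapunov method (Kushner and Yin, 2003).

**Lemma 7.** *Suppose $\theta_t\in\Omega$ and $\Theta_t\succeq\kappa I$ for $t_1\le t\le t_2$. Let $A(\theta)$ be a matrix with $m$ columns, whose norm and Lipschitz constant on $\Omega$ are at most $\beta$. Then*

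$$\Big\|\eta\sum_{t=t_1}^{t_2-1}A(\theta_t)s_t\Big\|\le C\beta\Big(\|r_{t_1}\|+\|r_{t_2}\|+\sum_{t=t_1}^{t_2-1}\|r_t\|^2\Big).$$

*Proof.* Since $\|s_t\|\le m\|r_t\|$, (S1) gives $\|\theta_{t+1}-\theta_t\|\le C\|r_t\|$ and $\|r_{t+1}\|\le C\|r_t\|$. Taylor's theorem on the convex set $\Omega$ gives

$$r_{t+1}=r_t-\eta\Theta_ts_t+\xi_t,\qquad \|\xi_t\|\le C\|r_t\|^2,$$

whatever the size of $r_t$.

Let $Q_t=A(\theta_t)\Theta_t^{-1}$, so that $\|Q_t\|\le C\beta$. From $\|\Theta_{t+1}^{-1}-\Theta_t^{-1}\|\le\kappa^{-2}\|\Theta_{t+1}-\Theta_t\|$ we get $\|Q_{t+1}-Q_t\|\le C\beta\|r_t\|$. Now

$$\eta A(\theta_t)s_t=(Q_tr_t-Q_{t+1}r_{t+1})+(Q_{t+1}-Q_t)r_{t+1}+Q_t\xi_t .$$

The first term telescopes. The other two have norm at most $C\beta\|r_t\|^2$. ∎

### A.2 The total loss is finite

Write $S_T=\sum_{t<T}\|s_t\|^2$. We first show that if $\theta_0,\dots,\theta_T\in\Omega$, then

$$\sum_{t\le T}\|r_t\|^2\le C(n+S_T).\tag{S2}$$

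For $t<N$, use (S1). For $t\ge N$, each sample $\alpha$ lies in some $B_k$ with $t-N\le k<t$, so

$$|r_{t,\alpha}|\le\|s_k\|+\|r_t-r_k\|\le C\sum_{j=t-N}^{t-1}\|s_j\|.$$

Squaring and summing proves (S2).

Identity (5) follows by squaring $u_{t+1}=u_t-\eta\Phi_t^Ts_t$. By (H1), $\|\Phi_t^Ts_t\|^2\le\bar\mu\,r_t^Ts_t$. Also $r_t^Ts_t\ge\|s_t\|^2/m$. With $c_0=\eta(2-\eta\bar\mu)/m>0$, we obtain

$$\|u_{t+1}\|^2\le\|u_t\|^2-c_0\|s_t\|^2+2\eta\,e_t^Ts_t .\tag{S3}$$

We prove by induction on $T$ that, as long as $w_t\in\mathcal W$ and $\Theta_t\succeq\kappa I$ for $t\le T$,

$$\|u_T\|^2+\tfrac12c_0S_T\le(4M^2+1)n .\tag{S4}$$

This holds at $T=0$. Suppose it holds at all earlier times. By (S3), one step increases $\|u\|^2$ by at most $\eta^2\varepsilon^2/c_0$, which is at most $1$ if $\varepsilon_0$ is small. Therefore $\theta_T\in\Omega$.

Sum (S3), apply Lemma 7 with $A=e^T$ and $\beta=M\varepsilon$, and use (S1) and (S2). This gives

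$$\|u_T\|^2+c_0S_T\le4M^2n+C\varepsilon(n+S_T).$$

Choosing $C\varepsilon_0\le\min(1,c_0/2)$ proves (S4). Then (S2) gives $\sum_{t\le T}L_t\le Cn$.

### A.3 The weights converge

If the two conditions hold for all $t$, then $\sum_t\|r_t\|^2<\infty$. Lemma 7 with $A=J^T$ gives

$$\|\theta_{t_2}-\theta_{t_1}\|\le C\Big(\|r_{t_1}\|+\|r_{t_2}\|+\sum_{t\ge t_1}\|r_t\|^2\Big).$$

So $\theta_t$ is a Cauchy sequence. Its limit has zero loss by continuity. ∎

## B Full model analysis: proof of Theorem 1(a)

Let $\mathcal W$ consist of all hidden parameters with $\|U-U_0\|_F\le n^{1/4}$. The matrices $W_k$ are unrestricted. With high probability,

$$\|U_0\|_F\le C\sqrt n,\qquad \|v_0\|\le2\sigma_v\sqrt n,\qquad \|W_{k,0}\|\le2.5\,\sigma_w .$$

The last bound is the standard estimate for the norm of a Gaussian matrix. We work on this event. Since $|\tanh|\le1$, (H1) holds with $\bar\mu=1$, and $\|h_k\|\le C\sqrt n$ throughout $\mathcal W$.

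### B.1 Derivative bounds

The matrix $\Psi(W)$ is an off-diagonal block of $\psi(S)$, where $S=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. Since $\psi'$ is even, smooth and compactly supported,

$$\psi(s)=\int g(\omega)\,\frac{\sin\omega s}{\omega}\,d\omega$$

for a rapidly decreasing function $g$. By Duhamel's formula, the $j$th derivative of $e^{i\omega S}$ in a symmetric direction $E$ has norm at most $|\omega|^j\|E\|^j$. Thus $\Psi$ is smooth, and its derivatives are bounded in operator norm independently of $n$. Also $\|\Psi(W)\|\le\sup|\psi|$.

Now differentiate along a unit direction in the variables $(U,\sqrt nW_1,\dots,\sqrt nW_D)$, and denote derivatives by dots. We have $\|\dot h_0\|\le C$ and $\ddot h_0=0$. For $\Psi_k=\Psi(W_k)$ we have $\|\dot\Psi_k\|\le Cn^{-1/2}$ and $\|\ddot\Psi_k\|\le Cn^{-1}$. The preactivation $z_k=\Psi_kh_{k-1}$ therefore satisfies

$$\|\dot z_k\|\le C(1+\|\dot h_{k-1}\|),\qquad \|\ddot z_k\|\le C(1+\|\dot h_{k-1}\|+\|\ddot h_{k-1}\|).$$

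Writing $\odot$ for the coordinatewise product, the second derivative of $\tanh z$ is $\tanh'(z)\odot\ddot z+\tanh''(z)\odot\dot z\odot\dot z$, and $\|\dot z\odot\dot z\|\le\|\dot z\|^2$. Induction on $k$ bounds $\dot\phi$ and $\ddot\phi$ by constants. Polarization bounds the mixed derivatives.

The trained coordinate is $\sqrt nU$, so each derivative with respect to it carries a further factor $n^{-1/2}$. This proves (H2), with some $M\ge\max(1,2\sigma_v)$. It also shows that

$$J_U=\partial r/\partial(\sqrt nU)\ \text{ has norm and Lipschitz constant at most }Cn^{-1/2}\text{ on }\Omega .\tag{S5}$$

### B.2 The features cannot degenerate

**Lemma 8.** *For every $\delta>0$ there is $C_\delta$ such that, with high probability, some $n\times m$ matrix $Y$ satisfies $\|Y\|\le C_\delta$ and $\|\Phi(w)Y-I\|\le\delta$ for all $w\in\mathcal W$.*

*Proof.* Order the inputs along a direction on which their projections are distinct. For each $j$ there is then an affine function that is positive on $x_\alpha$ for $\alpha\ge j$ and negative for $\alpha<j$. Let $\Pi_{\alpha j}\in\{\pm1\}$ be these signs. The matrix $\Pi$ is invertible: its first column is all ones, and consecutive columns differ by twice the first $m-1$ coordinate vectors.

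For $\tau>0$, define the disjoint sets of neurons

$$I_j=\{i:\ \Pi_{\alpha j}(U_0\tilde x_\alpha)_i>\tau+D+1\ \text{ for all }\alpha\}.$$

Each condition defines a nonempty open set of rows of $U_0$. So there is $p_\tau>0$ such that, with high probability, $|I_j|\ge p_\tau n$ for all $j$.

For $w\in\mathcal W$, at most $C\sqrt n$ neurons have $|((U-U_0)\tilde x_\alpha)_i|>1$ for some $\alpha$. The blocks change each coordinate by at most $D$ in total. Every other $i\in I_j$ therefore satisfies $|\phi_i(w,x_\alpha)-\Pi_{\alpha j}|\le2e^{-2\tau}$.

Let $Z$ have columns $\sqrt{mn}\,\mathbf 1_{I_j}/|I_j|$. Then $\|Z\|\le\sqrt{m/p_\tau}$, and $(\Phi Z)_{\alpha j}$ is the average of $\phi_i(w,x_\alpha)$ over $I_j$. Hence

$$|(\Phi Z-\Pi)_{\alpha j}|\le2e^{-2\tau}+\frac{C}{p_\tau\sqrt n}.$$

Take $Y=Z\Pi^{-1}$, with first $\tau$ and then $n$ large. ∎

### B.3 Conclusion

Lemma 8 with $\delta=1/2$ gives $\Theta\succeq K\succeq\kappa I$ for all $w\in\mathcal W$, where $\kappa=(2C_{1/2})^{-2}$. This fixes $\varepsilon_0$ in Theorem 2.

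Given any fixed $\varepsilon\le\varepsilon_0$, apply the lemma again with $\delta\|\bar y\|\le\varepsilon$, and put $v_*=Y\bar y$. Then (H3) holds. For large $n$ we also have $\|v_*\|\le C_\delta\|\bar y\|\le\varepsilon\sqrt n$.

It remains to show that training stays in $\mathcal W$. Suppose $w_0,\dots,w_T\in\mathcal W$. By Section A.2, these iterates lie in $\Omega$ and $\sum_{t\le T}\|r_t\|^2\le Cn$. Lemma 7 with $A=J_U^T$, together with (S5), gives

$$\sqrt n\,\|U_T-U_0\|_F\le Cn^{-1/2}\cdot n .$$

Thus $\|U_T-U_0\|_F\le C$. By (S1) and (S5), the next step changes $U$ by at most $Cn^{-1/2}$. So $w_{T+1}\in\mathcal W$ for large $n$, and Theorem 2 applies for all time. ∎

## C Unstable directions: proof of Theorem 1(b) and (c)

Both parts use an elementary cone estimate.

**Lemma 9.** *Let $G$ be a symmetric matrix with an orthogonal invariant splitting $E^+\oplus E^-$. Suppose its eigenvalues have modulus at least $b+g$ on $E^+$ and at most $b$ on $E^-$, where $b\ge1$ and $g>0$. Let $\Lambda\ge1$. If $\|\zeta^-\|\le\Lambda\|\zeta^+\|$ and $\|\hat\zeta-G\zeta\|\le\frac{g}{4\Lambda}\|\zeta\|$, then*

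$$\|\hat\zeta^-\|\le\Lambda\|\hat\zeta^+\|,\qquad \|\hat\zeta^+\|\ge(1+g/2)\|\zeta^+\|.$$

*Proof.* Since $\|\zeta\|\le2\Lambda\|\zeta^+\|$, the error is at most $\frac g2\|\zeta^+\|$. Hence $\|\hat\zeta^+\|\ge(b+\frac g2)\|\zeta^+\|$ and $\|\hat\zeta^-\|\le(b\Lambda+\frac g2)\|\zeta^+\|$. ∎

### C.1 The final minimum is flat

The following lemma is a version of the familiar avoidance of unstable fixed points (Lee et al., 2016; Ahn et al., 2022).

**Lemma 10.** *Let $r$ be smooth. For all but countably many $\eta$, the initial points from which full-batch descent converges to a zero of $r$ with $\eta\lambda>2$ form a Lebesgue null set.*

*Proof.* Let $F(\theta)=\theta-\eta\nabla L(\theta)$. At each point, the derivative $F'$ is singular for at most $\dim\theta$ values of $\eta$. The Gaussian measures of the singular sets therefore sum over $\eta$ to at most $\dim\theta$, so all but countably many of these sets are null. Fix such an $\eta$. Off its singular set $F$ is a local diffeomorphism, so preimages of null sets are null.

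At a zero $\theta_*$ with $\eta\lambda>2$, the matrix $G=F'(\theta_*)=I-\eta J^TJ$ satisfies the hypothesis of Lemma 9 with $b=1$, some $g>0$ and $E^+\ne\{0\}$. Choose a closed ball about $\theta_*$ on which $\|F'-G\|\le g/4$.

Apply Lemma 9 with $\Lambda=1$ to the difference of two orbits. It shows that two distinct points differing by a vector in $E^+$ cannot both remain in the ball forever. The closed set of points that do remain is therefore null, by Fubini's theorem.

The interiors of countably many such balls cover all the unstable zeros. An orbit converging to one of these zeros eventually enters one of the corresponding null sets. Taking preimages completes the proof. ∎

The initialization has a density, and the union of the exceptional learning rates over all widths is countable. Part (b) now follows from part (a).

### C.2 The Jacobian is stable near initialization

**Lemma 11.** *For every $\delta>0$ there is $\rho>0$ such that, with high probability, $\|J(\theta)-J(\theta_0)\|\le\delta$ whenever $w\in\mathcal W$, $\|v-v_0\|\le\rho\sqrt n$ and $\max_k\|W_k-W_{k,0}\|\le\rho$. This also holds for the initialization $W_{k,0}=0$.*

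*Proof.* For small $\rho$ the ceiling is inactive. For each input, let $q_k=\sqrt n\,\partial f/\partial h_k$. Then

$$q_D=\tanh'(h_D)\odot v,\qquad q_{k-1}=q_k+W_k^T\big(\tanh'(z_k)\odot q_k\big),$$

$$\frac{\partial f}{\partial v}=\frac{\phi}{\sqrt n},\qquad \frac{\partial f}{\partial(\sqrt nW_k)}=\frac1n\big(\tanh'(z_k)\odot q_k\big)h_{k-1}^T .\tag{S6}$$

The remaining block of $J$ is $O(n^{-1/2})$, by Section B.1.

Given $w_0$, each initial $q_k$ is the image of the Gaussian vector $v_0$ under a matrix of bounded norm. Its coordinates have bounded variance, so $\mathbb E\|q_k\|_4\le Cn^{1/4}$. This norm is a $C$-Lipschitz function of $v_0$. By Gaussian concentration, $\|q_k\|_4\le Cn^{1/4}$ with high probability. The same holds for $v_0$.

The allowed perturbations change every $h_k$ and $z_k$ by at most $C\rho\sqrt n$. The resulting change $\Delta$ in a vector of $\tanh'$ values has entries bounded by one, so $\|\Delta\|_4^4\le\|\Delta\|^2\le C\rho^2n$. If $q$ is $v_0$ or one of the initial $q_k$, then

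$$\|\Delta\odot q\|\le\|\Delta\|_4\|q\|_4\le C\sqrt{\rho n}.$$

Backward induction shows that each $q_k$ changes by at most $C\sqrt{\rho n}$. By (S6), $J$ changes by at most $C\sqrt\rho+O(n^{-1/2})$. ∎

### C.3 The loss rises to order $n$

Let $\bar\Theta=\mathbb E[\Theta_0\mid w_0]$. By (H2), each entry of $\Theta_0-K_0$ has the form $v_0^TAv_0/n$ with $\|A\|\le M^2$. Its conditional variance is $O(1/n)$, so $\|\Theta_0-\bar\Theta\|\to0$ in probability. It suffices to treat those $w_0$ for which $G=I-\eta\bar\Theta$ has an eigenvalue of modulus at least $1+\gamma/2$.

Put $g=\gamma/(2m)$. One of the $m$ intervals $(1+jg,\,1+(j+1)g)$, $0\le j<m$, contains the modulus of no eigenvalue of $G$. This gives a splitting as in Lemma 9 that depends only on $w_0$ and has $E^+\ne\{0\}$.

Given $w_0$, the residual $r_0$ is Gaussian with mean $-\bar y$ and covariance $\sigma_v^2K_0$, where $\kappa I\preceq K_0\preceq I$. Outside an event of probability $p/2$, we therefore have $\|r_0\|\le C$ and $\|r_0^+\|\ge c$. So $r_0$ lies in the cone of Lemma 9 for a constant $\Lambda$.

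The residual obeys the exact equation

$$r_{t+1}=(I-\eta\bar J_tJ_t^T)\,r_t,$$

where $\bar J_t$ is the average of $J$ over the segment from $\theta_t$ to $\theta_{t+1}$. By Lemma 11 there is $\rho>0$ such that, with high probability, this matrix is within $g/(4\Lambda)$ of $G$ whenever both endpoints lie in the ball $\|\theta-\theta_0\|\le\rho\sqrt n$.

If $\theta_0,\dots,\theta_t$ lie in that ball, then $\|r_k^+\|$ grows by a factor of at least $1+g/2$ at each step up to time $t$. Consequently

$$\|\theta_{t+1}-\theta_0\|\le C\sum_{k\le t}\|r_k\|\le C_1\|r_t\|.$$

The growth therefore continues until $\|r_t\|>\rho\sqrt n/C_1$, which happens within $O(\log n)$ steps. This proves part (c). ∎

## D Proofs of the additional properties

**Proposition 3.** We have $\lambda_0\ge m^{-1}\|\nabla_\theta f(x_1)\|^2$. At initialization $\|z_D\|,\|h_D\|\le C\sqrt n$, so on at least half of the coordinates both $\tanh'(z_D)$ and $\tanh'(h_D)$ exceed a positive constant. The neurons in $I_1$ give $\|h_{D-1}\|^2\ge cn$. Since $v_0$ is independent of these vectors, (S6) with $k=D$ gives $\lambda_0\ge c\sigma_v^2$ with high probability.

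If all $W_k=0$, then $h_k=h_0$, $z_k=0$ and $q_k=q_D$. By (S6), the squared norm of each of the $D$ block gradients converges to $\sigma_v^2\,\mathbb E[\tanh'(\zeta)^2]\,\mathbb E[\zeta^2]$, where $\zeta\sim\mathcal N(0,\sigma_u^2\|\tilde x_1\|^2)$. Lemma 11, applied at this point, preserves the lower bound up to a factor of two whenever $\sigma_w\le\rho/3$. ∎

**Proposition 4.** Let $\Phi_*$ have entries $\operatorname{sign}((U_0\tilde x_\alpha)_i)/\sqrt{mn}$. By the law of large numbers, $\Phi_*\Phi_*^T\to K_*$. The fraction of pairs $(\alpha,i)$ with $|(U_0\tilde x_\alpha)_i|\le\tau+D+1$ is at most $(\tau+D+1)/\sigma_u+o(1)$. Arguing as in Lemma 8,

$$\sup_{w\in\mathcal W}\|\Phi(w)-\Phi_*\|_F^2\le4e^{-4\tau}+\frac{4(\tau+D+1)}{\sigma_u}+o(1).$$

Taking $\tau$ and then $\sigma_u$ large makes $\mu(w)$ uniformly as close to $\mu_*$ as we wish.

If $\eta\mu_*<2$, then (H1) holds with $\eta\bar\mu<2$. This was the only use of $\eta<2$ in the proof of Theorem 1. If $\eta\mu_*>2$, then $\eta\lambda\ge\eta\mu>2$ whenever $w\in\mathcal W$, and Lemma 10 applies. ∎

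**Proposition 5.** Sum (5) with $s_t=r_t$. By Lemma 7, its last term contributes at most $C\varepsilon n$ in absolute value. Replacing $\|v-v_*\|^2$ by $\|v\|^2$ costs another $C\varepsilon n$. The constant does not depend on $\varepsilon$, and Section B.3 allows every fixed $\varepsilon\le\varepsilon_0$. ∎

**Proposition 6.** Suppose $\|e_t\|\le\varepsilon$ for all $t$. In (5), use $\mu\le1$ and

$$2\eta\,e_t^Tr_t\le\frac{\eta(2-\eta)}2\|r_t\|^2+\frac{2\eta\varepsilon^2}{2-\eta}.$$

Summation gives a Widrow–Hoff bound,

$$\frac1T\sum_{t<T}L_t\le\frac{\|v_0-v_*\|^2}{\eta(2-\eta)T}+\frac{2\varepsilon^2}{(2-\eta)^2}.$$

Part 1 is the case $v_*=0$. For part 2, Lemma 8 does not use the ceiling, so $\varepsilon$ can be made arbitrarily small.

For part 3, the rows of $U$ indexed by the sets $I_j$ of Lemma 8 have zero gradient and never move. Let $\mathcal W$ be the affine space on which these rows are fixed. There $\Phi Y=I$ exactly, which gives (H3) and the lower bound on the kernel. Conditions (H1) and (H2) follow from the bounds on $\sigma$, $\sigma'$ and $\sigma''$. Theorem 2 and Lemma 10 complete the proof. ∎
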